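\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\T}{\top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Limits of Averaging over Random Projections in Compressed Mixed-Effects Tensor Models with Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
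The Compressed Mixed-Effects Tensor (CoMET) model sees its random-effects covariates only through a mode-wise random projection, which keeps a fraction $\rho$ of their $q$ dimensions. Its authors suggest lowering the prediction risk by averaging over many projections. We bound what such averaging can achieve. The tensor order is fixed, every subject has $m\ge3$ observations, the random effects are symmetric, and the errors and random-effects covariates are isotropic Gaussian and independent of the fixed-effects design. The members of the ensemble are arbitrary estimators, and its weights do not depend on the data. Our benchmark is the information bound for estimators that discard the random-effects covariates. We first prove a finite-sample, asymptotically sharp inequality between the risk of a convex combination and the risks of its members. For any ensemble size, averaging efficient members at most doubles the relative risk reduction of one projection, and that reduction is $O\{\min(\rho,m\rho^2)\}$ in expectation. We then allow arbitrary real weights and arbitrarily inaccurate members. If $m\rho$ is polynomially small and the random-effects variance is polynomially bounded in $q$, then $L=o(\rho^{-2}/\log q)$ members improve on the benchmark by a factor of at most $O(1+Lm\rho^2)$, although about $1/\rho$ projections already determine the covariates. When $Lm\rho^2$ has a finite positive limit and the compression dimensions diverge, explicit ensembles attain this bound, with the exact constant for two-point random effects and within a factor of eight for Gaussian ones.
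\end{abstract}

Keywords: ensemble methods; Fisher information; mixed-effects model; random projection; van Trees inequality

\section{Introduction}

Mixed-effects models sharpen the estimation of a mean by accounting for dependence within subjects. With tensor-valued covariates, the covariance of the random slopes is expensive to sample. The CoMET model of \citet{SKS26} avoids this cost by multiplying mode $d$ of the random-effects covariates by a $k_d\times q_d$ Gaussian matrix, so that a fit retains the fraction $\rho=\prod_d k_d/q_d$ of their dimensions. \citet{SKS26} give conditions under which the prediction risk vanishes, and they remark that averaging over an ensemble of projections can reduce it further. We ask how large this reduction can be under the Gaussian design used in their theory and simulations. We show that, for small $\rho$, a large reduction requires very inaccurate members. For moderate cluster sizes it also requires far more members than are needed to reconstruct the covariates.

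There is good reason to expect more from averaging. About $1/\rho$ independent projections determine the covariates exactly, and generalized least squares with the full covariates can be arbitrarily more efficient than ordinary least squares. In the main simulation of \citet{SKS26}, for instance, $32\times32$ covariates are compressed to $3\times3$, and $121$ projections together lose nothing. Yet, for an unstructured coefficient and fixed hyperparameters, no average of CoMET's conditional posterior means in this design improves on the large-sample variance of ordinary least squares by more than $1.8\%$ in expectation (Proposition~\ref{prop:comet}).

The literature on projection ensembles in regression concentrates on compressing the covariates of the mean. \citet{THM17} and \citet[Proposition~4]{Sla18} show that averaging compressed least squares over infinitely many Gaussian projections replaces each factor $1-\eta_j$ in its squared bias by $(1-\eta_j)^2$. This is the closest antecedent of our first theorem, which shows that squaring is the most that averaging can do for any efficient members in the mixed model. \citet{PL24} obtain the asymptotic risk of sketched ridge ensembles, and \citet{RK21} give conditions under which ensembles of compressed empirical risk minimizers are rate optimal. These works analyze specified learners and do not limit ensembles with arbitrary members. The identity of \citet{KV95} does hold for arbitrary members, but it expresses the gain through their disagreement without bounding it.

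The theory for mixed models leaves the question open as well. The guarantees of \citet{SKS25,SKS26} are upper bounds for one projection. \citet{LCL22} quantify the cost of ignoring high-dimensional random effects and prove a minimax lower bound for the fixed effects. Their bound covers estimators that use all the covariates, so it cannot detect a loss caused by compression. \citet{YS24} choose efficient weights within a misspecified covariance class. The usual information inequality for the pooled projections does not help either, since it reduces to the uncompressed bound once the projections determine the covariates.

Our arguments use the fact that each member sees one projection and that the members are combined linearly. We start from the integration by parts behind the van Trees inequality \citep{GL95} and split each member's score into a shared part and a small orthogonal remainder. This orthogonality is familiar from \citet{Hau78}. For unrestricted members, a sign symmetry moves the useful information into Hermite polynomials of degree at least two, where different projections remain almost orthogonal. A related obstruction is known for sums of ridge functions \citep{Mai99} and for random features, which need quadratically many units to fit quadratics \citep{GMMM21}. Here it must be established for arbitrary functions of Kronecker-structured projections, conditionally on the response.

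The paper makes three contributions. First, we prove a trade-off between the risk of an average and the risks of its members (Theorem~\ref{thm:tradeoff}) and bound the information in one mode-wise projection uniformly over symmetric random-effects distributions (Theorem~\ref{thm:gain}). Second, under the growth conditions stated in the abstract, we show that no linear combination of $L$ members gains more than a factor of order $1+Lm\rho^2$ (Theorem~\ref{thm:size}). Third, we construct ensembles that attain both bounds asymptotically (Section~\ref{sec:examples}). All proofs are in the supplementary material.

\section{Methodology}

\subsection{Background}

There are $n$ subjects with $m$ observations each, and $N=nm$. After vectorizing the order-$D$ tensors, the scalar-on-tensor mixed model is
\begin{equation}\label{eq:model}
y_i=X_i\beta+e_i,\qquad e_i=Z_ia_i+\epsilon_i,\qquad i=1,\dots,n,
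\end{equation}
where $X_i\in\R^{m\times p}$, $Z_i\in\R^{m\times q}$, $p=\prod_dp_d$, $q=\prod_dq_d$, and $\beta=\vecop(\mathcal B)$. The random effect $a_i$ has covariance $\Sigma$. We stack the subjects to form $y$ and $X$, and the target is $\mu=X\beta$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Let $S=S_D\otimes\cdots\otimes S_1$ and $R=R_D\otimes\cdots\otimes R_1$ have independent Gaussian factors of sizes $k_d\times q_d$, with $k_d\le q_d$, and put $k=\prod_dk_d$. CoMET uses a working covariance for $y_i$ proportional to
\begin{equation}\label{eq:working}
C_i=I_m+Z_iS^\T\Gamma RR^\T\Gamma^\T SZ_i^\T,\qquad\Gamma=\Gamma_D\otimes\cdots\otimes\Gamma_1\in\R^{k\times k}.
\end{equation}
Its posterior therefore depends on $Z_i$ only through $Z_iS^\T$, whatever the priors and the CP-rank of $\mathcal B$. Equivalently, it depends on $Z_iU$, where $U=S^\T(SS^\T)^{-1/2}$ has orthonormal columns. We write $P=UU^\T$ and
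\[
\rho=\prod_{d=1}^D\frac{k_d}{q_d},\qquad\rho_2=\prod_{d=1}^D\frac{k_d(k_d+2)}{q_d(q_d+2)}.
\]
Then $\rho^2\le\rho_2\le3^D\rho^2$, and $\rho_2/\rho^2\to1$ if $D$ is fixed and $\min_dk_d\to\infty$.

\subsection{Ensembles of Compressed Estimators}

From now on the index $\ell=1,\dots,L$ labels projections $S_\ell=S_{\ell D}\otimes\cdots\otimes S_{\ell1}$, with associated matrices $U_\ell$ and $P_\ell$. A \emph{member} for the $\ell$-th projection is any square-integrable estimator $\hat\mu_\ell\in\R^N$ computed from $(y,Z_1U_\ell,\dots,Z_nU_\ell)$. It may use $X$, all the projection matrices, the true random-effects distribution, and auxiliary randomness independent of the data. Subject to integrability, CoMET's posterior means, medians and individual posterior draws are members. An \emph{ensemble} is
\[
\bar\mu=\sum_{\ell=1}^Lw_\ell\hat\mu_\ell
\]
with nonrandom real weights. It is \emph{convex} if the weights are nonnegative and sum to one.

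If $L\ge\prod_d\lceil q_d/k_d\rceil$, then the compressed covariates jointly determine $Z_i$ almost surely. Indeed, $\det(\sum_\ell S_\ell^\T S_\ell)$ is a polynomial in the Gaussian entries, and it is nonzero when the $S_\ell$ select products of coordinate blocks that cover the tensor. For such $L$, any loss comes from the way the fits are combined.

\subsection{A Family of Explicit Members}

Our examples use a one-step correction of least squares. Suppose that $\mu$ lies in a known linear subspace with orthogonal projector $H$. For a symmetric $A\in\R^{q\times q}$, define
\begin{equation}\label{eq:onestep}
\hat\mu_A=Hy-HF(I_N-H)y,\qquad F=\diag(F_1,\dots,F_n),\qquad F_i=\frac{Z_iAZ_i^\T-\tr(A)I_m}{m+1}.
\end{equation}
If $A_\ell=P_\ell A_\ell P_\ell$, then $\hat\mu_{A_\ell}$ is a member for the $\ell$-th projection. The equally weighted average of these members is $\hat\mu_{\bar A}$, where $\bar A=L^{-1}\sum_\ell A_\ell$. The matrices $I_m-F_i$ act as weights for the residuals. Unlike the inverses of the matrices in \eqref{eq:working}, they can be indefinite.

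\section{Theoretical Properties}\label{sec:theory}

We let $\beta=\beta(\vartheta)$ range over a family indexed by $\vartheta\in\Theta\subset\R^\nu$, write $\mu(\vartheta)=X\beta(\vartheta)$, and average the prediction risk with a probability density $\pi$:
\[
\mathcal R(\hat\mu)=\frac1N\int\E_\vartheta|\hat\mu-\mu(\vartheta)|^2\,\pi(\vartheta)\,d\vartheta .
\]
This is at most the maximum risk over the support of $\pi$, and $\pi$ need not be related to any prior used by a member. The projections are held fixed in $\mathcal R$, and $\E_S$ denotes expectation over them. The assumptions are as follows.

\begin{enumerate}[label=(A\arabic*)]
\item The design $X$ is fixed and $m\ge3$. The entries of $Z_i$ and $\epsilon_i$ are iid $\Nc(0,1)$. The $a_i$ are iid with finite covariance $\Sigma$, and $-a_i$ has the same law as $a_i$. All these variables are mutually independent.
\item The set $\Theta$ is open, $\mu(\cdot)$ is twice continuously differentiable, and its Jacobian $\dot\mu$ has rank $\nu$. The function $\pi^{1/2}$ is continuously differentiable with compact support in $\Theta$.
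\item The matrices $S_{\ell d}$ have iid $\Nc(0,1/k_d)$ entries and are independent of each other and of the data.
\end{enumerate}

The unit variances in (A1) are a normalization. After conditioning on $X$ and rescaling, (A1) contains the balanced Gaussian model of \citet{SKS26}, with $\Sigma=\sigma_Z^2\Sigma_D\otimes\cdots\otimes\Sigma_1$. We do not impose their requirement that the covariate variance $\sigma_Z^2$ decay with the dimensions. Assumption (A2) allows an unstructured $\mathcal B$, with $\nu=p$, as well as any smooth family of tensors of low CP-rank on which $\dot\mu$ has full rank.

Consider one subject and drop the index $i$. The location scores of $e$ without covariates and with the $\ell$-th compressed covariates, and their Fisher informations per observation, are
\[
\psi_0=\E(\epsilon\mid e),\quad\psi_\ell=\E(\epsilon\mid e,ZU_\ell),\quad J_0=\frac{\E|\psi_0|^2}m,\quad J_\ell=\frac{\E|\psi_\ell|^2}m .
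\]
We call $g_\ell=J_\ell/J_0-1\ge0$ the \emph{information gain} of the $\ell$-th projection. Let $\Psi_j$ be the $j$-th column of $\dot\mu(\dot\mu^\T\dot\mu)^{-1}$, and set $\kappa=\pi^{-1}\sum_j\partial_j(\pi\Psi_j)$ and $I_\pi=\int|\kappa|^2\pi<\infty$. The benchmark and the \emph{relative risk} are
\begin{equation}\label{eq:benchmark}
\mathcal R_0=\frac{\nu^2}{N(\nu J_0+I_\pi)},\qquad r(\hat\mu)=\frac{\mathcal R(\hat\mu)}{\mathcal R_0}.
\end{equation}
Here $\mathcal R_0$ is the van Trees bound for estimators that discard the random-effects covariates. To interpret it, put $\bar v=1+\tr\Sigma$. Least squares in a linear family has risk $\nu\bar v/N$. For Gaussian random effects, $\bar v-2\|\Sigma\|\le1/J_0\le\bar v$ by Lemma~\ref{lem:info}. Thus $\mathcal R_0$ is asymptotically the least squares risk when $\|\Sigma\|=o(\bar v)$ and $I_\pi=o(\nu J_0)$.

\begin{theorem}\label{thm:tradeoff}
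Assume (A1) and (A2), and fix any $L$ projections. Let $\hat\mu_1,\dots,\hat\mu_L$ be members with relative risks $r_1,\dots,r_L$. Then $r_\ell\ge1/(1+g_\ell)$, and every convex ensemble satisfies
\begin{equation}\label{eq:tradeoff}
\sqrt{r(\bar\mu)}\ \ge\ \sum_{\ell=1}^Lw_\ell\,\varphi(g_\ell,r_\ell),\qquad
\varphi(g,r)=\frac{1-\sqrt{g\{(1+g)r-1\}}}{1+g}\ \ge\ 1-\sqrt{gr}.
\end{equation}
\end{theorem}

The bound does not weaken as $L$ grows. As the members approach efficiency, meaning $r_\ell\to1/(1+g_\ell)$, it becomes $r(\bar\mu)\ge(\sum_\ell w_\ell r_\ell)^2$. Averaging efficient members can therefore at most square their relative risk, and so at most double their risk reduction. Less efficient members can do better, but $\varphi(g,1)=(1-g)/(1+g)$ shows that members no worse than the benchmark give a reduction of at most $4\sum_\ell w_\ell g_\ell$. The next theorem shows how small these gains are.

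\begin{theorem}\label{thm:gain}
Assume (A1) and (A3), and suppose that $q_d\ge2k_d+10$ for at least one mode $d$. There is a universal constant $C$ such that
\[
\E_S\,g_\ell\le\bar g:=C\min(\rho,\,m\rho_2).
\]
\end{theorem}

The constant does not depend on the size, rank or distribution of the random effects. The term $m\rho_2$ reflects the fact that, when $m\rho$ is small, one projection cannot reliably tell $a_i$ from $-a_i$. The two theorems, with the Jensen and Cauchy--Schwarz inequalities, give the following statement.

\begin{corollary}\label{cor:main}
Assume (A2) and the conditions of Theorem~\ref{thm:gain}. For a convex ensemble of any size, put $\bar r=\E_S\sum_\ell w_\ell r_\ell$. Then $\{\E_S\,r(\bar\mu)\}^{1/2}\ge1-(\bar g\bar r)^{1/2}$. If all $r_\ell\le1$ almost surely, then $\E_S\,r(\bar\mu)\ge1-4\bar g$.
\end{corollary}

For example, an average that reaches one quarter of the benchmark risk must have $\bar r\ge1/(4\bar g)$. Section~\ref{sec:examples} shows that averages of such inaccurate members can succeed. Our last lower bound places no restriction on the members' risks or on the weights, and it determines how many members are needed. It concerns a sequence of models satisfying one further assumption.

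\begin{enumerate}[label=(A\arabic*),start=4]
\item The order $D$ is fixed, $\max_dk_d/q_d\to0$, and $L\rho^2\log q\to0$. For a constant $c\in(0,1)$, we have $m\rho\le q^{-c}$ and $\tr\Sigma\le q^{1/c}$.
\end{enumerate}

With equal mode sizes and the logarithmic $k_d$ recommended for CoMET, (A4) permits $m\le q^{1-\delta}$ and $L\le q^{2-\delta}$ for any fixed $\delta>0$.

\begin{theorem}\label{thm:size}
Under (A1)--(A4), every ensemble, with arbitrary members and real weights, satisfies
\begin{equation}\label{eq:size}
\E_S\,r(\bar\mu)\ \ge\ \{1-o(1)\}\,\frac{1-2/m}{1+(m+1)L\rho_2}.
\end{equation}
The $o(1)$ term does not depend on $n$, $X$, the family $\mu(\cdot)$, $\pi$, the members or the weights.
\end{theorem}

Theorem~\ref{thm:size} separates two ensemble sizes. About $1/\rho$ projections determine the covariates. Under (A4), however, an ensemble with $L=o\{1/(m\rho^2)\}$ improves on the benchmark by a factor of at most $\{1+o(1)\}m/(m-2)$. The ratio of the two sizes is $1/(m\rho)\ge q^c$. The theorem applies to ensembles of CoMET fits without any analysis of their posterior distributions.

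\section{Examples}\label{sec:examples}

\subsection{Setup}

We take $\mu(\vartheta)$ to be linear, with projector $H$ onto its range and $m\times m$ blocks $H_{ij}$. For each fixed subject-level model and set of projections, we let $n\to\infty$ in such a way that
\begin{equation}\label{eq:largen}
\max_i\|H_{ii}\|\to0,\qquad I_\pi/\nu\to0,
\end{equation}
and we write $r_\infty$ for the limit of $r$. All other limits are taken afterwards. For example, \eqref{eq:largen} holds in probability when $\mathcal B$ is unstructured, $X$ is standard Gaussian, $p=o(N)$, and $\pi$ is a product of copies of one admissible density. Lemma~\ref{lem:onestep} shows that the estimator \eqref{eq:onestep} has $r_\infty(\hat\mu_A)=J_0\,\sigma^2(A)$, where
\begin{equation}\label{eq:sigma}
\sigma^2(A)=\bar v-2\tr(A\Sigma)+\frac{\bar v}{m+1}\tr(A^2)+\frac{m^2+3m+4}{(m+1)^2}\tr(A^2\Sigma).
\end{equation}

\subsection{Ensembles that Attain the Lower Bounds}

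\begin{theorem}\label{thm:sharp}
Assume (A1)--(A3) and \eqref{eq:largen}. The following hold for equally weighted ensembles of suitable members of the form \eqref{eq:onestep}.
\begin{enumerate}[label=(\roman*)]
\item Fix $g>0$ and $\alpha\in[0,1/(1+g)]$. Let $a_i\sim\Nc(0,I_q)$, and let $q\to\infty$, $\rho\to g/(1+g)$, $m/q\to\infty$ and $L\to\infty$. Then $g_\ell\to g$,
\[
r_\infty(\hat\mu_\ell)\to r_*:=\alpha^2+\frac{(1-\alpha)^2}g,\qquad\E_S\,r_\infty(\bar\mu)\to\alpha^2=\varphi(g,r_*)^2 .
\]
\item Assume also (A4), $\min_dk_d\to\infty$ and $Lm\rho^2\to x\in(0,\infty)$. Let $\Sigma=\theta\,\Pi/\tr\Pi$, where $\theta\to\infty$ and $\Pi=\Pi_D\otimes\cdots\otimes\Pi_1$ is a product of orthogonal projectors. If $\Pi$ has rank one and $a_i$ has a symmetric two-point distribution, then
\[
\E_S\,r_\infty(\bar\mu)\to\frac1{1+x},\qquad\E_S\,g_\ell\ge\{1-o(1)\}\,m\rho^2 .
\]
If $\Pi$ has rank four and $a_i\sim\Nc(0,\Sigma)$, then $\limsup\E_S\,r_\infty(\bar\mu)\le8/(4+x)$.
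\end{enumerate}
\end{theorem}

Part (i) attains \eqref{eq:tradeoff} at every pair $(g,r)$ with $g>0$ and $\varphi(g,r)\ge0$. In part (ii) the right side of \eqref{eq:size} tends to $1/(1+x)$, so Theorem~\ref{thm:size} is exact for the two-point model and correct within a factor of eight for the Gaussian one. The two parts also show that neither order in Theorem~\ref{thm:gain} can be lowered. The members in part (ii) use knowledge of $\Pi$, which the lower bounds allow.

\subsection{Ensembles of CoMET Fits}

For an unstructured $\mathcal B$, the estimator analyzed by \citet{SKS26} is the conditional posterior mean
\[
\hat\beta_\ell=\{X^\T C_{(\ell)}^{-1}X+(\delta_\ell^2\Lambda_\ell)^{-1}\}^{-1}X^\T C_{(\ell)}^{-1}y .
\]
Here $C_{(\ell)}$ is block diagonal, with blocks \eqref{eq:working} built from the $\ell$-th projection, and the positive diagonal matrix $\delta_\ell^2\Lambda_\ell$ contains the shrinkage scales. At fixed hyperparameters, the positivity of $C_{(\ell)}$ prevents the overcorrection that drives Theorem~\ref{thm:sharp}.

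\begin{proposition}\label{prop:comet}
Assume (A1) and (A3), except that $X$ now has iid $\Nc(0,1)$ entries independent of everything else. Fix the dimensions, $\beta$, convex weights, and the hyperparameters of each fit. The hyperparameters may depend on $\Sigma$ and on the projections. Given the projections, as $n\to\infty$,
\[
\sqrt N\Big(\sum_\ell w_\ell\hat\beta_\ell-\beta\Big)\to\Nc(0,\sigma_w^2I_p)\quad\text{in distribution},\qquad\E_S\,\sigma_w^2\ge(1-\rho)^2\,\bar v .
\]
If the weights are equal and each fit has a fixed invertible $\Gamma$, then almost surely $\lim_{L\to\infty}\lim_{m\to\infty}\sigma_w^2=1+(1-\rho)^2\tr\Sigma$.
\end{proposition}

The corresponding variance is $\bar v$ for ordinary least squares. For generalized least squares with the true covariance it is $m/\E\tr(I_m+Z\Sigma Z^\T)^{-1}$, which is at most $2$ whenever $\Sigma$ has rank at most $m/2$, however large $\bar v$ is. With $\rho=9/1024$ we have $(1-\rho)^2>0.982$, which gives the figure quoted in the introduction.

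\section{Discussion}

In our design, CoMET's compression retains little of the information that the random-effects covariates carry about the mean, and averaging accurate fits restores little more. This is compatible with the vanishing risk and the good empirical performance reported by \citet{SKS26}. A low-rank mean structure reduces $\nu$, and hence the benchmark itself, whether or not the random-effects covariates are used. To benefit substantially from those covariates with few projections, a method has to leave our framework, for example by fitting several projections jointly or by choosing them from the data.

The results have several restrictions. They require isotropic Gaussian $Z_i$ independent of $X_i$, which excludes applications with $Z_i=X_i$. They do not cover weights that depend on the data, such as the Bayesian model averaging of \citet{GD15}. For bounded $m$, Theorem~\ref{thm:size} loses the factor $1-2/m$, and its range of $L$ stops a logarithm short of $1/(m\rho^2)$. The exact constant in that theorem for Gaussian random effects also remains open.

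\newpage
\begin{center}\Large\textbf{Supplementary Material}\end{center}
\appendix

\section{Lower Bounds for the Prediction Risk of Ensembles}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}\label{sec:prooftradeoff}

\begin{proof}
Draw $\vartheta$ from $\pi$, independently of the other variables, and write $\langle f,f'\rangle=\E(f^\T f')$. Bold symbols denote subject-level vectors stacked over the $n$ subjects. Given all $(Z_i,a_i)$, the response has a Gaussian density $f_\vartheta$ with $\partial_jf_\vartheta=f_\vartheta\,\boldsymbol\epsilon^\T\partial_j\mu$. Since $\pi$ has compact support, every estimator $\hat\mu$ satisfies
\[
\int\sum_{j=1}^\nu\partial_j\big[\{\hat\mu-\mu(\vartheta)\}^\T\Psi_j\,\pi f_\vartheta\big]\,d\vartheta=0
\]
for each value of the data. We have $\sum_j(\partial_j\mu)^\T\Psi_j=\nu$, and $H=\sum_j\Psi_j(\partial_j\mu)^\T$ is the orthogonal projector onto the range of $\dot\mu(\vartheta)$. Expanding the derivative and integrating over the data gives $\langle\hat\mu-\mu,H\boldsymbol\epsilon+\kappa\rangle=\nu$ for square-integrable $\hat\mu$.

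For a member, $\hat\mu_\ell-\mu$ is a function of $\vartheta$, the pairs $(e_i,Z_iU_\ell)$, and auxiliary randomness. Conditioning on these variables yields
\begin{equation}\label{eq:identity}
\langle\hat\mu_\ell-\mu,\ H\boldsymbol\psi_\ell+\kappa\rangle=\nu .
\end{equation}
Put $\Delta_0=H\boldsymbol\psi_0+\kappa$ and $\Delta_\ell=H(\boldsymbol\psi_\ell-\boldsymbol\psi_0)$. For every orthogonal $m\times m$ matrix $O$, the map $(\epsilon,Z)\mapsto(O\epsilon,OZ)$ preserves the law of a subject. Hence $\psi_0$ and $\psi_\ell-\psi_0$ have rotation-invariant laws, with mean zero and covariances $J_0I_m$ and $(J_\ell-J_0)I_m$. Also $\E(\psi_\ell-\psi_0\mid e)=0$. It follows that
\[
\E|\Delta_0|^2=\nu J_0+I_\pi,\qquad\E|\Delta_\ell|^2=\nu(J_\ell-J_0)\le g_\ell\,\E|\Delta_0|^2,\qquad\langle\Delta_0,\Delta_\ell\rangle=0 .
\]
By \eqref{eq:benchmark}, $r(\hat\mu)=\nu^{-2}\,\E|\hat\mu-\mu|^2\,\E|\Delta_0|^2$.

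Let $\alpha_\ell=\langle\hat\mu_\ell-\mu,\Delta_0\rangle/\nu$. The component of $\hat\mu_\ell-\mu$ orthogonal to $\Delta_0$ has squared norm $\nu^2(r_\ell-\alpha_\ell^2)/\E|\Delta_0|^2$. By \eqref{eq:identity}, its inner product with $\Delta_\ell$ is $\nu(1-\alpha_\ell)$. Therefore
\begin{equation}\label{eq:quadratic}
r_\ell\ge\alpha_\ell^2,\qquad(1-\alpha_\ell)^2\le g_\ell(r_\ell-\alpha_\ell^2).
\end{equation}
These inequalities have a solution $\alpha_\ell$ only if $r_\ell\ge1/(1+g_\ell)$. The smaller root of $(1-\alpha)^2=g(r-\alpha^2)$ is $\varphi(g,r)$, so $\alpha_\ell\ge\varphi(g_\ell,r_\ell)$. The same equation gives $(1-\varphi)^2\le gr$. Finally, $\Delta_0$ is common to all members, so $\langle\bar\mu-\mu,\Delta_0\rangle=\nu\sum_\ell w_\ell\alpha_\ell$. The Cauchy--Schwarz inequality gives $\sqrt{r(\bar\mu)}\ge\sum_\ell w_\ell\alpha_\ell$, which implies \eqref{eq:tradeoff}.
\end{proof}

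\subsection{Proof of Theorem~\ref{thm:gain}}\label{sec:proofgain}

We first describe one subject conditionally on $(a,e)$. For a projection $U$, define
\[
v=1+|a|^2,\quad Q=\frac{|e|^2}v,\quad b=U^\T a,\quad t=\frac{|b|^2}v,\quad\omega=\frac t{1-t},\quad\xi=\sqrt{\frac\omega v}\,e,\quad\lambda=|\xi|^2=\omega Q .
\]
Let $\hat b=b/|b|$, or any unit vector if $b=0$. Let $B=|b|^2/|a|^2$, with $B=0$ if $a=0$, so that $\omega\le B/(1-B)$. Put $\bar J=\E(1/v)$. Given $a$, we have $e\sim\Nc(0,vI_m)$, so $Q$ is $\chi^2_m$ and independent of $a$. Gaussian conditioning gives
\[
Z=ea^\T/v+GM^{1/2},\qquad M=I_q-aa^\T/v,
\]
where $G$ is an $m\times q$ standard Gaussian matrix independent of $(a,e)$. Since $Ma=a/v$, it follows that $\epsilon=e/v-Ga/\sqrt v$.

Set $M_U=U^\T MU=I_k-bb^\T/v$ and $V=M^{1/2}UM_U^{-1/2}$. Then $V^\T V=I_k$ and $V^\T a=\sqrt\omega\,\hat b$. With $u=GV\hat b\sim\Nc(0,I_m)$, we obtain
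\begin{equation}\label{eq:rep}
ZUM_U^{-1/2}=\xi\hat b^\T+GV,\qquad\E(\epsilon\mid a,e,ZU)=\frac ev-\sqrt{\frac\omega v}\,u .
\end{equation}
In particular, given $(a,e)$, the vector $s=ZU\hat b/\sqrt{1-t}=\xi+u$ is $\Nc(\xi,I_m)$. The coordinates of $ZU$ orthogonal to $\hat b$ are standard Gaussian and independent of $s$.

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Take $U=U_\ell$. By \eqref{eq:rep},
\[
m(J_\ell-J_0)=\E|\psi_\ell-\psi_0|^2\le2T_1+2T_2,
\]
where
\[
T_1=\E\big|\E\big(\sqrt{\omega/v}\,u\mid e,ZU\big)\big|^2,\qquad T_2=\E\big|\E(e/v-\psi_0\mid e,ZU)\big|^2 .
\]
Lemmas~\ref{lem:T1} and~\ref{lem:T2} bound $\E_ST_1$ and $\E_ST_2$ by a universal multiple of $m\bar J\min(\rho,m\rho_2)$. Lemma~\ref{lem:info} gives $\bar J\le3J_0$. Dividing by $mJ_0$ proves the result.
\end{proof}

\subsection{Upper Bounds for $T_1$ and $T_2$}

In this subsection the conditions of Theorem~\ref{thm:gain} hold, and $C$ denotes universal constants. Lemma~\ref{lem:moments} gives $\E_S\,\omega\le2\rho$ and $\E_S\,\omega^2\le4\rho_2$ for every $a$. The law of $(a,e)$ does not depend on the projection.

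\begin{lemma}\label{lem:T1}
$\E_ST_1\le Cm\bar J\min(\rho,m\rho_2)$.
\end{lemma}

\begin{proof}
Conditioning also on the unordered pair $\{a,-a\}$ can only increase $T_1$. This pair and $e$ determine $v$, $\omega$ and $\xi$, and they leave the two signs of $a$ equally likely. Once $ZU$ is observed, the odds of $a$ against $-a$ are $\exp(2\xi^\T s)$, and the corresponding values of $u$ are $s-\xi$ and $-s-\xi$. The conditional mean of $u$ is thus $\bar u=s\tanh(\xi^\T s)-\xi$.

Given $(a,e)$, the variable $Y=\xi^\T s$ is $\Nc(\lambda,\lambda)$. Gaussian integration by parts gives
\[
\E(u^\T\bar u\mid a,e)=\E(m\tanh Y+Y\sech^2Y\mid a,e)\le(m+1)\lambda .
\]
The inequality holds because $\tanh y$ and $y\sech^2y$ are odd and have derivative at most one. Since $\bar u$ is a conditional mean of $u$, its second moment given $(\{a,-a\},e)$ is at most $\min\{m,(m+1)\lambda\}$. Hence
\[
T_1\le\E\big[v^{-1}\min\{m\omega,(m+1)\omega^2Q\}\big].
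\]
Averaging over the projection and using $\E(Q\mid a)=m$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:T2}
$\E_ST_2\le Cm\bar J\min(\rho,m\rho_2)$.
\end{lemma}

\begin{proof}
Put $\bar Q=\E(Q\mid e)$, so that $e/v-\psi_0=e(Q-\bar Q)/|e|^2$. Because $\E|e|^{-2}=\bar J/(m-2)$, the formula
\begin{equation}\label{eq:tilt}
\tilde\E(\cdot)=\frac{m-2}{\bar J}\,\E\big(|e|^{-2}\,\cdot\,\big)
\end{equation}
defines a probability measure. Under it, $Q$ is $\chi^2_{m-2}$ and conditional laws given $e$ are unchanged. Thus
\[
T_2=\frac{\bar J}{m-2}\,\tilde\E\big\{\E(Q-\bar Q\mid e,ZU)^2\big\}.
\]

Fix $e$. Let $f_a$ be the density of $ZU$ given $(\{a,-a\},e)$ with respect to the standard Gaussian measure. By \eqref{eq:rep},
\[
\log f_a=-\frac m2\log(1-t)-\frac t2|s|^2-\frac\lambda2+\log\cosh(\xi^\T s).
\]
We have $\log\cosh y\le y^2/2$ and $-\log(1-t)-t\le\omega^2/2$. The Kullback--Leibler divergence of $f_a$ from the Gaussian measure is therefore at most
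\[
\frac{m\omega^2}4-\frac{(1+t)\lambda}2+\frac{\lambda+\lambda^2}2\le\frac{\omega^2(m+Q^2)}2 .
\]
The squared Hellinger distance $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ is bounded by the divergence and by $2$, and hence also by their geometric mean. Consequently
\begin{equation}\label{eq:hell}
d_H^2(f_a,1)\le\min\Big\{\omega\sqrt{m+Q^2},\ \frac{\omega^2(m+Q^2)}2\Big\}\le\min(\omega,m\omega^2)\Big(m+\frac{Q^2}m\Big).
\end{equation}

Let $\E_a$ denote integration over the law of $a$ given $e$, and put $\bar f=\E_af_a$. Since $Q$ is even in $a$, Bayes' formula gives $\E(Q-\bar Q\mid e,ZU)=\E_a\{(Q-\bar Q)(f_a-\bar f)\}/\bar f$. Factor $f_a-\bar f$ as a difference of squares, and apply the Cauchy--Schwarz inequality with $\E_a(f_a^{1/2}+\bar f^{1/2})^2\le4\bar f$. Integrating against $\bar f$ then gives
\begin{align*}
\E\big\{\E(Q-\bar Q\mid e,ZU)^2\mid e\big\}&\le4\,\E_a\big\{(Q-\bar Q)^2d_H^2(f_a,\bar f)\big\}\\
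&\le8\,\E_a\big[(Q-\bar Q)^2\{d_H^2(f_a,1)+\E_ad_H^2(f_a,1)\}\big],
\end{align*}
where the second line uses the triangle inequality and the convexity of $d_H^2$. We average over the projection using \eqref{eq:hell}, and then apply the Cauchy--Schwarz and Jensen inequalities under $\tilde\E$:
\[
\E_ST_2\le\frac{C\bar J}{m-2}\min(\rho,m\rho_2)\,\big\{\tilde\E(Q-\bar Q)^4\big\}^{1/2}\big\{\tilde\E(m+Q^2/m)^2\big\}^{1/2}.
\]
Finally, $\tilde\E(Q-\bar Q)^4\le16\,\tilde\E(Q-m+2)^4\le Cm^2$ and $\tilde\E(m+Q^2/m)^2\le Cm^2$. Since $m-2\ge m/3$, the bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

We attach the subscript $\ell$ to the quantities of Section~\ref{sec:proofgain} when $U=U_\ell$. A probability is called \emph{negligible} if it is $O(q^{-j})$ for every fixed $j$. Under (A4), $q\to\infty$, and eventually $L\le Lk^2\le q^2$.

\begin{proof}
\emph{Step 1: reduction to one subject.} Let $\mathcal H$ be the space of sums $h=\sum_\ell h_\ell(e,ZU_\ell)$ of square-integrable $\R^m$-valued functions. Let $\psi_+$ be the orthogonal projection of $\epsilon$ onto the closure of $\mathcal H$, and define $J_+$ by
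\[
mJ_+=\E|\psi_+|^2=\sup_{0\ne h\in\mathcal H}\frac{\{\E(h^\T\epsilon)\}^2}{\E|h|^2}.
\]
Then $J_+\ge J_0$, and $\E(\psi_+\mid e,ZU_\ell)=\psi_\ell$ for every $\ell$. Hence \eqref{eq:identity} remains true with $\boldsymbol\psi_+$ in place of $\boldsymbol\psi_\ell$. Any ensemble is the equally weighted average of the members $Lw_\ell\hat\mu_\ell$, so $\langle\bar\mu-\mu,H\boldsymbol\psi_++\kappa\rangle=\nu$. The space $\mathcal H$ is invariant under the rotations used in Section~\ref{sec:prooftradeoff}, so $\psi_+$ has mean zero and covariance $J_+I_m$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Jplus}
r(\bar\mu)\ge\frac{\nu J_0+I_\pi}{\nu J_++I_\pi}\ge\frac{J_0}{J_+}.
\end{equation}

\emph{Step 2: removal of the linear terms.} The map $(a,Z)\mapsto(-a,-Z)$ preserves the law of the subject and fixes $(e,\epsilon)$. Averaging $h$ over this map leaves $\E(h^\T\epsilon)$ unchanged and does not increase $\E|h|^2$. We may therefore assume that each $h_\ell$ is even in $ZU_\ell$.

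Let $\E_G$ denote expectation given $(a,e)$. By \eqref{eq:rep},
\begin{equation}\label{eq:condinner}
\E_G(h^\T\epsilon)=\frac{(\E_Gh)^\T e}v-\sum_\ell\sqrt{\frac{\omega_\ell}v}\;\E_G(h_\ell^\T u_\ell).
\end{equation}
Define
\[
\zeta_\ell=(u_\ell+\xi_\ell)\exp(-\xi_\ell^\T u_\ell-\lambda_\ell/2).
\]
The exponential factor is the change of measure that makes $\xi_\ell\hat b_\ell^\T+GV_\ell$ a centered standard Gaussian matrix. The function $h_\ell$ is even in this matrix and $u_\ell+\xi_\ell$ is odd, so $\E_G(h_\ell^\T\zeta_\ell)=0$. Gaussian changes of measure also give
\[
\E_G\zeta_\ell=0,\qquad\E_G(\zeta_\ell u_\ell^\T)=I_m,\qquad\E_G|\zeta_\ell|^2=(m+\lambda_\ell)\exp(\lambda_\ell).
\]
Thus $u_\ell-\zeta_\ell$, which depends on $G$ only through $u_\ell$, is orthogonal to every affine function of $G$. Its second moment is
\[
\E_G|u_\ell-\zeta_\ell|^2=(m+\lambda_\ell)\exp(\lambda_\ell)-m\le(m+1)\lambda_\ell\exp(\lambda_\ell).
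\]
Let $h_\ell^\circ$ be $h_\ell$ minus its projection onto the affine functions of $G$. It is again a function of $GV_\ell$, and
\begin{equation}\label{eq:second}
\{\E_G(h_\ell^\T u_\ell)\}^2=\big[\E_G\{(h_\ell^\circ)^\T(u_\ell-\zeta_\ell)\}\big]^2\le(m+1)\lambda_\ell\exp(\lambda_\ell)\,\E_G|h_\ell^\circ|^2 .
\end{equation}

\emph{Step 3: typical projections.} Lemma~\ref{lem:frame} provides numbers $c_0\to1$ and events $\mathcal E$, determined by the projections and with $\PP_S(\mathcal E)\to1$, on which \eqref{eq:frame} holds. Put $\delta_q=8L\rho_2+q^{-c/4}=o(1)$. Call $a$ \emph{good} if
\[
\max_\ell B_\ell\le q^{-c/2}/m\qquad\text{and}\qquad\Big\|\sum_\ell B_\ell P_\ell\Big\|\le\delta_q .
\]
Fix $a$. Since $q^{-c/2}/m\ge\rho q^{c/2}$, the moment bounds of Lemma~\ref{lem:moments} and a union bound show that the first condition fails with negligible probability. For a unit vector $z$, the same lemma and the Cauchy--Schwarz inequality give $\E_S(B_\ell\,z^\T P_\ell z)\le\rho_2$. Applying (F2) below to the matrices $B_\ell P_\ell\mathbf 1\{B_\ell\le q^{-c/2}\}$ shows that the second condition also fails with negligible probability. Both bounds are uniform in $a$. Because $\bar J\ge1/\bar v\ge1/(1+q^{1/c})$, we conclude that
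\begin{equation}\label{eq:bad}
\E_S\,\PP(a\text{ is not good})=o(\bar J).
\end{equation}

\emph{Step 4: the bound on $J_+$.} Let $c_1=c_0-2\delta_q\to1$. On $\mathcal E$ and for good $a$, Lemma~\ref{lem:lift} gives
\[
\E_G|h|^2\ge|\E_Gh|^2+\E_G\Big|\sum_\ell h_\ell^\circ\Big|^2\ge|\E_Gh|^2+c_1\sum_\ell\E_G|h_\ell^\circ|^2 .
\]
Together with \eqref{eq:condinner}, \eqref{eq:second} and the Cauchy--Schwarz inequality, this yields
\[
\{\E_G(h^\T\epsilon)\}^2\le\E_G|h|^2\cdot\frac Qv\Big\{1+\frac{m+1}{c_1}\sum_\ell\omega_\ell^2\exp(\omega_\ell Q)\Big\}.
\]
For the remaining $a$ we use $\{\E_G(h^\T\epsilon)\}^2\le\E_G|h|^2\,\E_G|\epsilon|^2$ and $\E(|\epsilon|^2\mid a)=m$. Uniformly over good $a$, we have $m\omega_\ell=o(1)$, and so
\[
\omega_\ell\le\{1+o(1)\}B_\ell,\qquad\E\{Q\exp(\omega_\ell Q)\mid a\}=m(1-2\omega_\ell)^{-m/2-1}=\{1+o(1)\}m .
\]
The Cauchy--Schwarz inequality in $(a,e)$ now shows that, on $\mathcal E$,
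\[
J_+\le\bar J+\{1+o(1)\}(m+1)\sum_\ell\E(B_\ell^2/v)+\PP(a\text{ is not good}).
\]
By Lemma~\ref{lem:moments} and \eqref{eq:bad}, $\E_S(J_+\mathbf 1_{\mathcal E})\le\{1+o(1)\}\bar J\{1+(m+1)L\rho_2\}$. Therefore
\[
\E_S\frac{J_0}{J_+}\ge\frac{J_0\,\PP_S(\mathcal E)^2}{\E_S(J_+\mathbf 1_{\mathcal E})}\ge\frac{\{1-o(1)\}\,J_0/\bar J}{1+(m+1)L\rho_2}.
\]
Lemma~\ref{lem:info} gives $J_0/\bar J\ge1-2/m$, and \eqref{eq:Jplus} then gives \eqref{eq:size}. The uniformity holds because $J_0/J_+$ depends only on the law of one subject and on the projections.
\end{proof}

\subsection{Auxiliary Lemmas}

We use three published facts. In (F2) and (F3), the $Y_j$ are independent positive semidefinite random matrices of dimension at most $n_0$, where $n_0\ge2$.
\begin{enumerate}[label=(F\arabic*)]
\item With probability at least $1-2\exp(-x^2/2)$, all singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$ \citep[Corollary~5.35]{Ver12}.
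\item If all $\|Y_j\|\le\varepsilon$ and $x\ge8\|\sum_j\E Y_j\|$, then $\PP(\|\sum_jY_j\|\ge x)\le n_0\exp(-x/\varepsilon)$ \citep[Theorem~1.1]{Tro12}.
\item For a universal $C$, $\E\|\sum_jY_j\|\le2\|\sum_j\E Y_j\|+C\log(n_0)\,\E\max_j\|Y_j\|$ \citep[Theorem~5.1]{Tro16}.
\end{enumerate}

\begin{lemma}\label{lem:info}
Under (A1), $1/\bar v\le J_0\le\bar J\le mJ_0/(m-2)$. If $a$ is Gaussian, then also $(\bar v-2\|\Sigma\|)\bar J\le1$.
\end{lemma}

\begin{proof}
The first bound follows from $m=\E(\epsilon^\T e)=\E(\psi_0^\T e)\le m(J_0\bar v)^{1/2}$. Since $\psi_0=\E(e/v\mid e)$, the measure \eqref{eq:tilt} gives
\[
m(\bar J-J_0)=\E|e/v-\psi_0|^2=\frac{\bar J}{m-2}\,\tilde\E(Q-\bar Q)^2\in[0,2\bar J],
\]
because $\chi^2_{m-2}$ has variance $2(m-2)$. For Gaussian $a$, integration by parts gives $\E(|a|^2/v)=\bar J\tr\Sigma-2\E(a^\T\Sigma a/v^2)$. The left side equals $1-\bar J$, and $a^\T\Sigma a\le\|\Sigma\|v$.
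\end{proof}

\begin{lemma}\label{lem:moments}
Let $P=P^{(D)}\otimes\cdots\otimes P^{(1)}$ be one projector generated as in (A3), and let $B=z^\T Pz$ for a fixed unit vector $z$.
\begin{enumerate}[label=(\roman*)]
\item $\E_SP=\rho I_q$, $\E_SB^2\le\rho_2$, and $\E_SB^j\le\{(2j)^D\rho\}^j$ for every integer $j\ge1$.
\item If $q_d\ge2k_d+10$ for some $d$, then $\E_S\{B/(1-B)\}\le2\rho$ and $\E_S\{B^2/(1-B)^2\}\le4\rho_2$.
\item If $q_d\ge2$, there are $\mathsf a_d,\mathsf b_d\ge0$ such that $\E_S(P^{(d)}YP^{(d)})=\mathsf a_dY+\mathsf b_dY^\T$ for every traceless $Y$. If all $q_d\ge2$, then $\rho_\circ=\prod_d(\mathsf a_d+\mathsf b_d)$ lies in $[\rho^2,\rho_2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $P^{(d)}$ is a uniformly distributed projector of rank $k_d$, so $\E_SP=\rho I_q$. Apply the projectors to the tensor $z$ one mode at a time. At mode $d$ the squared norm is multiplied by a convex combination, over the mode-$d$ fibers, of variables that conditionally have the $\mathrm{Beta}\{k_d/2,(q_d-k_d)/2\}$ law. This law is a point mass at one if $k_d=q_d$. Let $\mathsf B_1,\dots,\mathsf B_D$ be independent with these laws. Jensen's inequality, applied from the last mode to the first, gives $\E_Sf(B)\le\E f(\prod_d\mathsf B_d)$ for convex $f$. Part (i) follows from $\E\mathsf B_d^j=\prod_{i=0}^{j-1}(k_d+2i)/(q_d+2i)$.

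For (ii), take $f(x)=x/(1-x)$ and its square, and use $1-\prod_{d'}\mathsf B_{d'}\ge1-\mathsf B_d$. The first two moments of $\mathsf B_d/(1-\mathsf B_d)$ are
\[
\frac{k_d}{q_d-k_d-2}\le2\,\E\mathsf B_d,\qquad\frac{k_d(k_d+2)}{(q_d-k_d-2)(q_d-k_d-4)}\le4\,\E\mathsf B_d^2 .
\]

For (iii), orthogonal invariance gives $\E_S(P^{(d)}YP^{(d)})=\mathsf a_dY+\mathsf b_d\{Y^\T+\tr(Y)I\}$ for all $Y$, where $\mathsf a_d=\E_S(P^{(d)}_{11}P^{(d)}_{22})$ and $\mathsf b_d=\E_S(P^{(d)}_{12})^2$. We have $\mathsf a_d+2\mathsf b_d=\E\mathsf B_d^2$, which gives $\rho_\circ\le\rho_2$. Also $k_d^2=\E_S(\tr P^{(d)})^2=\mathsf a_dq_d^2+2\mathsf b_dq_d\le(\mathsf a_d+\mathsf b_d)q_d^2$, which gives $\rho_\circ\ge\rho^2$.
\end{proof}

The next proof adapts the decoupling argument for matrices with independent columns in \citet[Theorem~5.62]{Ver12}.

\begin{lemma}\label{lem:frame}
Under (A3) and (A4), there are numbers $c_0\to1$ such that, with probability tending to one,
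\begin{equation}\label{eq:frame}
\Big\|\sum_\ell U_\ell Y_\ell U_\ell^\T\Big\|_F^2\ge c_0\sum_\ell\|Y_\ell\|_F^2\qquad\text{for all }Y_1,\dots,Y_L\in\R^{k\times k}.
\end{equation}
\end{lemma}

\begin{proof}
Write $U_\ell=\bigotimes_dU_{\ell d}$. After a permutation of coordinates, the map $Y\mapsto U_\ell YU_\ell^\T$ has matrix $\bigotimes_d(U_{\ell d}\otimes U_{\ell d})$. Let $\mathcal T_d$ be the orthogonal projector onto the traceless $q_d\times q_d$ matrices, and put
\[
\Phi_\ell=\bigotimes_d\mathcal T_d(U_{\ell d}\otimes U_{\ell d}).
\]
With $\iota_d=\vecop(I_{k_d})$,
\begin{equation}\label{eq:gram}
\Phi_\ell^\T\Phi_{\ell'}=\bigotimes_d\big\{(U_{\ell d}^\T U_{\ell'd})^{\otimes2}-\iota_d\iota_d^\T/q_d\big\}.
\end{equation}
Every factor has norm at most one, and $\prod_d(1-k_d/q_d)\,I\preceq\Phi_\ell^\T\Phi_\ell\preceq I$. Lemma~\ref{lem:moments}(iii) gives $\|\E_S\Phi_\ell\Phi_\ell^\T\|\le\rho_2$. Let $\mathsf K$ have off-diagonal blocks $\Phi_\ell^\T\Phi_{\ell'}$ and zero diagonal blocks. Since $\bigotimes_d\mathcal T_d$ is a contraction, \eqref{eq:frame} holds with the constant $\prod_d(1-k_d/q_d)-\|\mathsf K\|$. It suffices to prove that $\E_S\|\mathsf K\|\to0$.

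We first bound single blocks. Since $\rho\le q^{-c}$, some mode $d$ has $k_d/q_d\le q^{-c/D}$, and hence $q_d\ge q^{c/D}$. For $\ell'\ne\ell$, write $U_{\ell'd}=G_0(G_0^\T G_0)^{-1/2}$ with $G_0$ standard Gaussian and independent of $U_{\ell d}$. Apply (F1) to $G_0$ and to $U_{\ell d}^\T G_0$ with $x^2=q_d\,q^{-c/(2D)}\ge q^{c/(2D)}$. Except with negligible probability, $\|U_{\ell d}^\T U_{\ell'd}\|^2\le\{1+o(1)\}q^{-c/(2D)}$. By \eqref{eq:gram}, this implies $\|\Phi_\ell^\T\Phi_{\ell'}\|^2\le4q^{-c/D}$ for large $q$.

Next we bound the block rows through
\[
\Xi_\ell=\Big\|\sum_{\ell'\ne\ell}\Phi_\ell^\T\Phi_{\ell'}\Phi_{\ell'}^\T\Phi_\ell\Big\|\le L .
\]
Given $\Phi_\ell$, the summands are independent, and their means sum to a matrix of norm at most $L\rho_2$. Discard any summand of norm above $4q^{-c/D}$ and apply (F2). This shows that $\max_\ell\Xi_\ell\le8L\rho_2+q^{-c/(2D)}$ except with negligible probability. Hence $\E_S\max_\ell\Xi_\ell=o(1/\log q)$.

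Finally, for $\mathcal I\subset\{1,\dots,L\}$ let $\Phi_{\mathcal I}$ concatenate the $\Phi_\ell$ with $\ell\in\mathcal I$. If $\mathcal I$ is uniformly random, each ordered pair of distinct indices lies in $\mathcal I\times\mathcal I^c$ with probability $1/4$. Jensen's inequality therefore gives $\E_S\|\mathsf K\|\le4\max_{\mathcal I}\E_S\|\Phi_{\mathcal I}^\T\Phi_{\mathcal I^c}\|$. Moreover,
\[
\|\Phi_{\mathcal I}^\T\Phi_{\mathcal I^c}\|^2=\Big\|\sum_{\ell\notin\mathcal I}\Phi_{\mathcal I}^\T\Phi_\ell\Phi_\ell^\T\Phi_{\mathcal I}\Big\|.
\]
Given $\Phi_{\mathcal I}$, these summands are independent, have dimension at most $q^2$, and have norms at most $\Xi_\ell$. Their means sum to a matrix of norm at most $L\rho_2\|\Phi_{\mathcal I}\|^2\le L\rho_2(1+\|\mathsf K\|)$. By (F3),
\[
(\E_S\|\mathsf K\|)^2\le32L\rho_2(1+\E_S\|\mathsf K\|)+o(1).
\]
Since $L\rho_2\to0$, this forces $\E_S\|\mathsf K\|\to0$.
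\end{proof}

\begin{lemma}\label{lem:lift}
Fix the projections and $a$. Suppose that \eqref{eq:frame} holds and that $0<c_1\le c_0-2\|\sum_\ell B_\ell P_\ell\|$. If each $f_\ell$ is a square-integrable function of $GV_\ell$ that is orthogonal to the affine functions of $G$, then
\[
\E_G\Big|\sum_\ell f_\ell\Big|^2\ge c_1\sum_\ell\E_G|f_\ell|^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathsf K_j$ be the block matrix with blocks $(V_\ell^\T V_{\ell'})^{\otimes j}$. We first show that $\mathsf K_2\succeq c_1I$. If $a=0$, this follows directly from \eqref{eq:frame}. Otherwise put $\hat a=a/|a|$. Given matrices $Y_\ell$, let
\[
Y_\ell'=M_{U_\ell}^{-1/2}Y_\ell M_{U_\ell}^{-1/2},\qquad Y=\sum_\ell U_\ell Y_\ell'U_\ell^\T .
\]
Then $\|Y_\ell'\|_F\ge\|Y_\ell\|_F$ and $\sum_\ell V_\ell Y_\ell V_\ell^\T=M^{1/2}YM^{1/2}$. Since $M$ is the identity on the orthogonal complement of $\hat a$,
\[
\|M^{1/2}YM^{1/2}\|_F^2\ge\|Y\|_F^2-|Y\hat a|^2-|Y^\T\hat a|^2 .
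\]
For a unit vector $z$, the Cauchy--Schwarz inequality gives $(z^\T Y\hat a)^2\le\sum_\ell\|Y_\ell'\|_F^2\cdot\sum_\ell B_\ell\,z^\T P_\ell z$, and the same bound holds for $Y^\T$. With \eqref{eq:frame}, this gives $\|M^{1/2}YM^{1/2}\|_F^2\ge c_1\sum_\ell\|Y_\ell\|_F^2$, as claimed.

The diagonal blocks of $\mathsf K_1$ are identities. Hence $\mathsf K_{j+1}-c_1I$ is a principal submatrix of $(\mathsf K_j-c_1I)\otimes\mathsf K_1$. As $\mathsf K_1\succeq0$, induction gives $\mathsf K_j\succeq c_1I$ for all $j\ge2$.

It suffices to treat scalar $f_\ell$. The Hermite component of degree $j$ of a function of $GV_\ell$ corresponds isometrically to a symmetric tensor in $(\R^m\otimes\R^k)^{\otimes j}$. As a function of $G$, it corresponds to the image of this tensor under $(I_m\otimes V_\ell)^{\otimes j}$. Up to a permutation, the Gram matrix of these $L$ maps is $I_{m^j}\otimes\mathsf K_j$. The inequality therefore holds in each degree $j\ge2$. Different degrees are orthogonal, so it holds for their sum.
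\end{proof}

\section{Derivations for the Examples}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Both parts use $r_\infty(\hat\mu_A)=J_0\sigma^2(A)$, which is Lemma~\ref{lem:onestep}.

(i) Here $\bar v=1+q$, and $J_0\bar v\to1$ by Lemma~\ref{lem:info}. Take $A_\ell=\gamma P_\ell$ with $\gamma=(1-\alpha)/\rho$, which is bounded. Since $m/q\to\infty$, formula \eqref{eq:sigma} gives
\[
\sigma^2(A)/\bar v=q^{-1}\tr\{(I_q-A)^2\}+o(1)
\]
uniformly over $\|A\|\le\gamma$. For $A=A_\ell$ the main term is
\[
1-2\gamma\rho+\gamma^2\rho=\alpha^2+(1-\alpha)^2(1-\rho)/\rho\to r_* .
\]
For $A=\bar A$ its expectation is $(1-\gamma\rho)^2+\gamma^2\rho(1-\rho)/L\to\alpha^2$. Because $\alpha\le1/(1+g)$, it is the smaller root of $(1-\alpha)^2=g(r_*-\alpha^2)$, so $\alpha=\varphi(g,r_*)$.

By rotation invariance, $g_\ell$ is nonrandom. Equation \eqref{eq:rep} gives
\[
J_\ell\le\E\frac{1+\omega}v=\E\frac1{1+\chi^2_{q-k}}\le\frac1{q-k-2},
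\]
so $\limsup g_\ell\le g$. The members with $\alpha=1/(1+g)$ have $r_*=1/(1+g)$, so the inequality $r_\ell\ge1/(1+g_\ell)$ gives $\liminf g_\ell\ge g$.

(ii) The assumptions imply $m\to\infty$, $m\rho\to0$ and $\min_dq_d\to\infty$. Let $\mathsf r=\tr\Pi\le4$, and define
\[
\Pi_d^\circ=\Pi_d-\frac{\tr\Pi_d}{q_d}I_{q_d},\qquad\Pi^\circ=\bigotimes_d\Pi_d^\circ,\qquad A_\ell=\frac\gamma{\rho_\circ}P_\ell\Pi^\circ P_\ell,
\]
where $\gamma>0$ and $\rho_\circ$ is defined in Lemma~\ref{lem:moments}(iii). Then $\|\Pi^\circ-\Pi\|_F\to0$, and that lemma gives
\[
\E_SA_\ell=\gamma\Pi^\circ,\qquad\E_S\tr(A_\ell^2)=\gamma^2\|\Pi^\circ\|_F^2/\rho_\circ\le\gamma^2\mathsf r/\rho^2 .
\]
In each mode,
\[
\|P^{(d)}\Pi_d^\circ P^{(d)}\Pi_d\|_F\le\|P^{(d)}\Pi_d\|_F^3+(4/q_d)\|P^{(d)}\Pi_d\|_F,
\]
and $\|P^{(d)}\Pi_d\|_F^2$ is a sum of at most four variables distributed as $\mathsf B_d$. The left side therefore has second moment $O(k_d^3/q_d^3)$. Multiplying over the modes gives
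\[
\E_S\tr(A_\ell^2\Sigma)=O(\gamma^2\theta/\rho)=o\{\gamma^2\theta/(m\rho^2)\}.
\]
By independence, $\E_S\bar A^2\preceq\gamma^2(\Pi^\circ)^2+L^{-1}\E_SA_\ell^2$. Substituting in \eqref{eq:sigma}, with $\bar v=1+\theta$, gives
\begin{equation}\label{eq:upper}
\frac{\E_S\,\sigma^2(\bar A)}{\bar v}\le1-2\gamma\{1+o(1)\}+\gamma^2\{1+o(1)\}\Big(1+\frac{\mathsf r}{Lm\rho^2}\Big),
\end{equation}
where the $o(1)$ terms do not depend on $\gamma$ or $L$. For $\gamma=x/(x+\mathsf r)$, the right side tends to $\mathsf r/(\mathsf r+x)$.

In the two-point model $v$ is constant, so $J_0\bar v=1$ and $\limsup\E_S\,r_\infty(\bar\mu)\le1/(1+x)$. The matching lower limit follows from the proof of Theorem~\ref{thm:size}, because \eqref{eq:Jplus} holds for every $n$. Applying \eqref{eq:upper} to one member with $\gamma=m\rho^2$ gives $\E_S\,r_\infty\le1-\{1-o(1)\}m\rho^2$. Since $r_\infty\ge1/(1+g_\ell)\ge1-g_\ell$, this proves the bound on $\E_S\,g_\ell$.

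In the Gaussian model $\|\Sigma\|=\theta/4$, so Lemma~\ref{lem:info} gives $J_0\bar v\le2$. The upper limit is then at most $8/(4+x)$.
\end{proof}

\subsection{Risk of the One-Step Members}

\begin{lemma}\label{lem:onestep}
For a linear family satisfying (A1), (A2) and \eqref{eq:largen}, $r(\hat\mu_A)\to J_0\sigma^2(A)$.
\end{lemma}

\begin{proof}
Since $H\mu=\mu$, we have $\hat\mu_A-\mu=H(I_N-F)\boldsymbol e+HFH\boldsymbol e$. The vectors $(I_m-F_i)e_i$ are independent and rotation invariant. The first term therefore has second moment $(\nu/m)\,\E|(I_m-F_1)e_1|^2$.

Write $\Omega_A=ZAZ^\T-\tr(A)I_m$, so that $\E(ee^\T\mid Z)=\bar vI_m+\Omega_\Sigma$. For symmetric $A$ and $A'$, Wick's formula gives $\E\Omega_A=0$ and
\[
\E\tr(\Omega_A\Omega_{A'})=(m^2+m)\tr(AA'),\qquad\E\tr(\Omega_A^2\Omega_{A'})=(m^3+3m^2+4m)\tr(A^2A').
\]
Expanding $\E\tr[\{I_m-\Omega_A/(m+1)\}^2(\bar vI_m+\Omega_\Sigma)]$ shows that $\E|(I_m-F_1)e_1|^2=m\sigma^2(A)$.

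The second term is $\sum_{i,j}H_{\cdot i}F_iH_{ij}e_j$, where $H_{\cdot i}$ is the $i$-th block column of $H$. Summands with different $j$ are orthogonal, because the $e_j$ are independent and centered given the covariates. Summands with the same $j$ and different $i$ are also orthogonal, because one of the two factors $F_i$ is centered and independent of everything else in the product. Since $\|H_{\cdot i}\|^2=\|H_{ii}\|$ and $\sum_{i,j}\|H_{ij}\|_F^2=\nu$,
\[
\E|HFH\boldsymbol e|^2\le\nu\,\max_i\|H_{ii}\|\,\max_{i,j}\E(\|F_i\|^2|e_j|^2)=o(\nu).
\]
Thus $N\mathcal R(\hat\mu_A)=\nu\{\sigma^2(A)+o(1)\}$, and \eqref{eq:benchmark} gives the limit.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comet}}

\begin{proof}
For one subject, let $C_\ell$ be the matrix \eqref{eq:working} of the $\ell$-th fit. Put $\bar c_\ell=\E\tr(C_\ell^{-1})/m$ and $W=\sum_\ell w_\ell C_\ell^{-1}/\bar c_\ell$, and let $W_i$ be the copy of $W$ for subject $i$. The law of large numbers gives $N^{-1}X^\T C_{(\ell)}^{-1}X\to\bar c_\ell I_p$, and the fixed prior term is asymptotically negligible. The scaled error of the ensemble is therefore $N^{-1/2}\sum_iX_i^\T W_ie_i+o_P(1)$. The central limit theorem gives the Gaussian limit, with $\sigma_w^2=\E|We|^2/m$.

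The matrix $C_\ell^{-1}$ is positive definite and is a function of $ZU_\ell$. Moreover, $\E(ee^\T\mid ZU_\ell)\succeq\{\bar v-\tr(P_\ell\Sigma)\}I_m$. Hence
\[
m\sigma_w\sqrt{\bar v}\ \ge\ \E(e^\T We)\ \ge\ m\sum_\ell w_\ell\{\bar v-\tr(P_\ell\Sigma)\}.
\]
Since $\E_S\tr(P_\ell\Sigma)=\rho\tr\Sigma\le\rho\bar v$, Jensen's inequality gives $\E_S\,\sigma_w^2\ge(1-\rho)^2\bar v$.

For the last claim, write $C_\ell=I_m+ZU_\ell\Upsilon_\ell U_\ell^\T Z^\T$, where $\Upsilon_\ell$ is almost surely positive definite and does not depend on $m$. Put $e_\ell^\perp=Z(I_q-P_\ell)a+\epsilon$. Then
\[
C_\ell^{-1}e-e_\ell^\perp=C_\ell^{-1}ZU_\ell b_\ell-(I_m-C_\ell^{-1})e_\ell^\perp .
\]
The first term has squared norm at most $b_\ell^\T\Upsilon_\ell^{-1}b_\ell$. The second has second moment at most $k\bar v$, because $I_m-C_\ell^{-1}$ is a contraction of rank at most $k$ that is independent of $e_\ell^\perp$. Both bounds are free of $m$, and $1-k/m\le\bar c_\ell\le1$. As $m\to\infty$, it follows that $\sigma_w^2\to1+\tr\{(I_q-\sum_\ell w_\ell P_\ell)^2\Sigma\}$. With equal weights, $\sum_\ell w_\ell P_\ell\to\rho I_q$ almost surely as $L\to\infty$.
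\end{proof}

\end{document}
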